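\documentclass[a4paper]{amsart}
\usepackage{times}
\usepackage{amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\SetS}{\mathcal{S}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}
\title{A note on the fixed cost in generalized min-sum set cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the generalized min-sum set cover problem, every ordering pays a fixed cost $F$, the sum of the covering requirements. We ask for which constants $a$ and $b$ an ordering of expected cost at most $aF+b(\OPT-F)$ can be found in polynomial time. The recent 4-approximation gives $a=b=4$. We show that, unless $\mathrm{NP}=\mathrm{RP}$, one needs $a>1$, and $b\geq a\bigl(2+\ln\frac1{a-1}\bigr)$ if $a\leq2$. For $b\geq10$ this curve is the exact threshold: an algorithm based on $\alpha$-points achieves every pair strictly above it.
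\end{abstract}

\section{Introduction}

An instance of the generalized min-sum set cover problem consists of a universe $U$ of $n$ elements, a family $\SetS$ of subsets of $U$ (repetitions are allowed), and an integer requirement $1\leq K(S)\leq|S|$ for every $S\in\SetS$. An ordering of $U$ covers $S$ at the first position $C_S$ by which $K(S)$ elements of $S$ have appeared. Its cost is $\sum_SC_S$, and $\OPT$ denotes the minimum cost. Azar, Gamzu, and Yin \cite{AGY} posed the problem as a model for ranking search results. Its two extreme cases are min-sum set cover \cite{FLT}, where $K(S)=1$, and min-latency set cover \cite{HL}, where $K(S)=|S|$.

Bansal, Gupta, and Krishnaswamy \cite{BGK} give the first constant performance guarantee, 485, and Skutella and Williamson \cite{SW} reduce it to 28. Later work obtains 12.4 \cite{ISZ}, 4.642 \cite{BBFT}, and 4.509 \cite{BZ}. Very recently, Sheng, Xu, and Zhang \cite{SXZ} reached 4, which matches the hardness result of Feige, Lov\'asz, and Tetali \cite{FLT}.

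The analysis of Skutella and Williamson raises a finer question. They split $C_S$ into $K(S)$ and the number of elements outside $S$ that appear before $S$ is covered. They pay for the first part only once and prove $\E[C_S]\leq26.78\cdot C_S^{LP}+K(S)$, where $C_S^{LP}$ is the contribution of $S$ to a linear programming relaxation. Only the second part depends on the ordering. It counts the irrelevant results that a user has to read, which is Cooper's search length \cite{Cooper}. We call
$$F:=\sum_{S\in\SetS}K(S)\qquad\text{and}\qquad V:=\OPT-F$$
the fixed cost and the optimal variable cost. Because the relaxation is compared with all of $\OPT$, the fixed cost still ends up multiplied by 28 in \cite{SW}, and by 4 in \cite{SXZ}. How far can this be avoided? In analogy with facility location \cite{JMS}, an \emph{$(a,b)$-approximation}, for constants $a,b\geq0$, is a randomized polynomial-time algorithm of expected cost at most $aF+bV$.

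In both extreme cases one can take $a=1$. For min-sum set cover, trying every first element and continuing greedily is a $(1,4)$-approximation by \cite{FLT}. For min-latency set cover, minimizing the variable cost is a vertex cover problem \cite{AM,CS}, which gives a $(1,2)$-approximation.

We show that the general problem is different. Unless $\mathrm{NP}=\mathrm{RP}$, no constant $b$ is possible for $a=1$, and no pair below the curve
\begin{equation}\label{eq:curve}
a(\gamma)=1+\eu^{-\gamma},\qquad b(\gamma)=(1+\eu^{-\gamma})(\gamma+2),\qquad\gamma\geq0,
\end{equation}
is possible. The curve starts at $(2,4)$. We also give an algorithm that comes arbitrarily close to the curve for every $\gamma\geq7.7$, which settles the question for all $b\geq10$. For $\gamma\geq4$ the algorithm loses at most a further factor $\gamma/(\gamma-1)$ in $b$. In particular, its ratio is below $3.88$ on all instances with $V\leq0.4\cdot\OPT$. We do not know whether the curve is attained for $\gamma<7.7$.

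The lower bound builds on the reduction of Feige et al., which uses copies of a hard set cover instance with weights $1/i^2$. We place a block of mandatory elements before each copy. The blocks add only fixed cost to the intended solution, but they delay every set that an algorithm has failed to cover.

For the upper bound, recall that Skutella and Williamson boost a fractional solution by a factor $Q$, add another copy of it whenever time doubles, and order the elements by independent $\alpha$-points. Mass placed at time $s$ is thus boosted by about $Q\log_2(2t/s)$ at time $t$. Bansal, Batra, Farhadi, and Tetali \cite{BBFT} use the smooth boost $2\ln(t/s)$ for min-sum set cover. We keep this scheme but change it in three ways. First, we replace $s$ by the mass that still fractional elements had received by time $s$, and $t$ by a small fraction of the expected number of elements scheduled so far. (A different solution-dependent clock appears in \cite{SXZ}.) Second, when fractional mass arrives quickly, part of its initial boost has to wait. Third, we strengthen the relaxation, whose value can be smaller than $F$, by guessing a sample of an optimal ordering.

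\section{The Lower Bound}

We start from the hardness result of Feige \cite{Feige}, in the form used in \cite{FLT}.

\begin{lemma}[\cite{Feige,FLT}]\label{lem:feige}
For every $\eta>0$, given a family $\mathcal E$ of nonempty subsets of a set $P$ and an integer $k$, it is NP-hard to distinguish between the following cases.
\begin{itemize}
\item[\textsc{Yes}:] Some $k$ elements of $P$ hit all sets of $\mathcal E$.
\item[\textsc{No}:] Every $X\subseteq P$ misses at least a fraction $\eu^{-|X|/k}-\eta$ of the sets.
\end{itemize}
\end{lemma}

The usual statement has $(1-1/k)^{|X|}$ in place of $\eu^{-|X|/k}$, for $|X|$ up to an arbitrary constant multiple of $k$. The form above follows because instances with bounded $k$ are easy and the claim is void for $|X|\geq k\ln(1/\eta)$.

Fix $\gamma\geq0$ and put
$$\lambda:=\eu^\gamma-\gamma-1,\qquad c:=\eu^{\gamma/2}+\eu^{-\gamma/2}.$$
Let $N$ be a large constant and $\eta:=1/N$. Taking disjoint copies of $(P,\mathcal E)$ and scaling $k$ preserves both cases, the second by convexity. We may therefore assume that $|E|\leq\eta k$ for all $E\in\mathcal E$, and in particular that $k\geq N$.

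Our universe consists of disjoint copies $P_1,\dots,P_N$ of $P$ and disjoint blocks $D_1,\dots,D_N$ of $\lceil\lambda k\rceil$ new elements each. For $i\leq N$ and $E\in\mathcal E$, let $E_i$ be the copy of $E$ in $P_i$, and define
$$S_{i,E}:=D_1\cup\dots\cup D_i\cup E_i,\qquad K(S_{i,E}):=i\lceil\lambda k\rceil+1.$$
We repeat this set $(N!/i)^2$ times. In the calculations we divide all costs by $(N!)^2|\mathcal E|$, so that the sets with index $i$ have total weight $1/i^2$. Let $B:=k\sum_{i\leq N}1/i$.

\begin{lemma}\label{lem:gap}
For every $\delta>0$ and sufficiently large $N$, we have $\lambda B\leq F\leq(\lambda+\delta)B$. Moreover, $V\leq B$ in the \textsc{Yes} case, and $\OPT\geq(c^2-\delta)B$ in the \textsc{No} case.
\end{lemma}

\begin{proof}
The bounds on $F$ follow from $i\lambda k\leq K(S_{i,E})\leq i(\lambda k+2)$. In the \textsc{Yes} case, let $X_i\subseteq P_i$ be a hitting set of size $k$ and use the order $D_1,X_1,D_2,X_2,\dots$. At most $ik$ elements outside $S_{i,E}$ appear before it is covered, so $V\leq B$.

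In the \textsc{No} case, fix an ordering. Let $u(t)$ be the weight not covered by its first $\lfloor tk\rfloor$ elements, so that its cost is $k\int_0^\infty u(t)\,dt$. Suppose this prefix has $x_ik$ elements in $P_i$ and $d_ik$ elements in $D_i$. If $d_i<\lambda-\eta$, no set with index $i$ is covered, since $|E_i|\leq\eta k$. In any case, $S_{i,E}$ is covered only if $E_i$ is hit. As $\sum_i(x_i+d_i)\leq t$, we get for every real $m\geq1$
\begin{equation}\label{eq:lagrange}
u(t)+\frac t{m^2}\geq\sum_{i=1}^N\left(\frac{\varphi(i/m)}{m^2}-\frac\eta{i^2}-\frac\eta{m^2}\right),
\end{equation}
where
$$\varphi(r):=\min\Bigl\{r^{-2},\ \min_{x\geq0}\bigl(\lambda+x+r^{-2}\eu^{-x}\bigr)\Bigr\}.$$
The inner minimum is $\lambda+1-2\ln r$ for $r\leq1$ and $\lambda+r^{-2}$ for $r\geq1$. By the choice of $\lambda$, we have $\varphi(r)=\lambda+1-2\ln r$ for $r\leq\eu^{-\gamma/2}$ and $\varphi(r)=r^{-2}$ otherwise. Hence
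$$\int_0^\infty\varphi(r)\,dr=\eu^{-\gamma/2}(\lambda+\gamma+3)+\eu^{\gamma/2}=2c.$$
Since $\varphi$ is decreasing,
$$\sum_{i=1}^N\varphi(i/m)\geq m\int_{1/m}^{N/m}\varphi(r)\,dr\geq2cm-(\lambda+3+2\ln m)-\frac{m^2}N.$$
With $t=cm$, inequality \eqref{eq:lagrange} now gives
$$u(cm)\geq\frac cm-\frac{\lambda+4+2\ln m}{m^2}-\frac3N.$$
Integrating over $1\leq m\leq N$ shows that the cost is at least $k\bigl(c^2\ln N-c(\lambda+9)\bigr)$. The claim follows from $B\leq k(1+\ln N)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Assume $\mathrm{NP}\neq\mathrm{RP}$. If an $(a,b)$-approximation exists, then $a>1$. If moreover $a\leq2$, then
$$b\geq a\Bigl(2+\ln\frac1{a-1}\Bigr).$$
For deterministic algorithms it suffices to assume $\mathrm{P}\neq\mathrm{NP}$.
\end{theorem}

\begin{proof}
Suppose that $a\lambda+b<c^2$ for some $\gamma$, and choose $\delta$ with $a(\lambda+\delta)+b<c^2-\delta$. By Lemma~\ref{lem:gap} and Markov's inequality, in the \textsc{Yes} case the algorithm finds an ordering of cost below $(c^2-\delta)B$ with constant probability. In the \textsc{No} case there is no such ordering. This contradicts Lemma~\ref{lem:feige}. Therefore
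$$a(\eu^\gamma-\gamma-1)+b\geq(1+\eu^{-\gamma})(\eu^\gamma+1)\qquad\text{for all }\gamma\geq0.$$
If $a\leq1$, this gives $b\geq\gamma+3$ for all $\gamma$, which is impossible. If $1<a\leq2$, take $\gamma=\ln\frac1{a-1}$.
\end{proof}

\section{The Algorithm and Analysis}

We work in continuous time. A \emph{fractional schedule} consists of continuous, piecewise linear, nondecreasing functions $z_e:[0,n]\to[0,1]$ with $\sum_{e\in U}z_e(t)=t$, together with a distribution function $y_S$ on $[0,n]$ and a number $d_S\geq0$ for each $S\in\SetS$. Writing $z(A,t):=\sum_{e\in A}z_e(t)$, we require
\begin{align}
z(S\setminus A,t)&\geq(K(S)-|A|)\cdot y_S(t)&&\text{for all $A\subseteq S$ and all $t$,}\label{eq:kc}\\
z(S,t)&\geq K(S)-d_S&&\text{whenever $y_S(t)>0$.}\label{eq:release}
\end{align}
We set $C_S^{LP}:=\int_0^n(1-y_S(t))\,dt$. The inequalities \eqref{eq:kc} are the knapsack cover inequalities of \cite{BGK}, which can be separated in polynomial time. Condition \eqref{eq:release} is not convex. To obtain it we combine exhaustive sampling \cite{AKK} with a shifted decomposition of time, as used for latency problems in \cite{Sitters}.

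\begin{lemma}\label{lem:lp}
For every fixed $\delta\in(0,1)$, a fractional schedule with $\sum_S(C_S^{LP}+d_S)\leq(1+7\delta)\OPT$ can be computed in polynomial time.
\end{lemma}

\begin{proof}
Fix an optimal ordering with cover times $C_S^*$, and let $L:=\lceil1/\delta\rceil$. For an offset $o\in\{1,\dots,L\}$, let $T_0:=0$ and $T_j:=\min\{n,2^{o+(j-1)L}\}$, stopping when $n$ is reached. The powers of two below $C_S^*$ sum to at most $2C_S^*$. Hence some offset satisfies
\begin{equation}\label{eq:shift}
\sum_S\ \sum_{j:\,T_j<C_S^*}T_j\leq2\delta\cdot\OPT.
\end{equation}
We try all offsets. A set $S$ has \emph{class} $j$ if $T_{j-1}<K(S)\leq T_j$. In this case $T_j\leq2^LK(S)$.

Given integers $0\leq r_S\leq T_j$ for the sets of class $j$, we define a linear program $\mathrm{LP}_j$. For $t=0,\dots,T_j$ it has variables $z_e^j(t),y_S^j(t)\in[0,1]$ that satisfy \eqref{eq:kc}, where $z_e^j$ is nondecreasing and $\sum_ez_e^j(t)=t$. Sets of class above $j$ have $y_S^j=0$. Sets of class $j$ have $y_S^j(t)=0$ for $t<r_S$, and a variable $d_S\geq\max\{0,K(S)-z^j(S,r_S)\}$. We minimize
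$$\sum_S\Biggl(\sum_{t=T_{j-1}}^{T_j-1}\bigl(1-y_S^j(t)\bigr)+T_j\bigl(1-y_S^j(T_j)\bigr)\Biggr)+\sum_{S\text{ of class }j}d_S.$$

To choose the $r_S$, let $q$ be a constant. For a list of pairs $(i_1,e_1),\dots,(i_q,e_q)$ in $\{1,\dots,T_j\}\times U$, put
$$\hat N_S(t):=\frac{T_j}q\cdot\bigl|\{l:i_l\leq t,\ e_l\in S\}\bigr|.$$
Let $r_S$ be the first $t$ with $\hat N_S(t)\geq(1-\delta)K(S)$, or $T_j$ if there is none. For each $j$ separately, we try all lists and keep the solution of $\mathrm{LP}_j$ of least value.

To bound this value, draw the $i_l$ independently and uniformly, and let $e_l$ be the element in position $i_l$ of the optimal ordering. Let $N_S(t)$ count the elements of $S$ in its first $t$ positions. Call a set of class $j$ \emph{good} if $|\hat N_S(t)-N_S(t)|\leq\delta K(S)$ for all $t\leq T_j$. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}, this fails with probability at most $2\exp(-2q\delta^2/4^L)$, which is at most $\delta/2^L$ for suitable $q$.

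The optimal ordering gives a solution of $\mathrm{LP}_j$ in which $y_S^j$ jumps to 1 at time $C_S^*$, or at time $\max\{C_S^*,r_S\}$ if $S$ has class $j$. The extra cost caused by $r_S$ is $(r_S-C_S^*)^++d_S$, which never exceeds $T_j$. If $S$ is good and $C_S^*\leq T_j$, then $r_S\leq C_S^*$ and $d_S\leq2\delta K(S)$. So the expected extra cost is at most $3\delta K(S)$ if $C_S^*\leq T_j$. Otherwise we charge it to \eqref{eq:shift}. The terms $T_j(1-y_S^j(T_j))$ are also bounded by \eqref{eq:shift}. Thus the values of the programs we keep sum to at most $(1+7\delta)\OPT$.

Now run their solutions one after another, interpolating linearly and adding up the masses. Discard any mass that an element receives beyond 1, and compress time accordingly. This defines $z$ on $[0,n]$, since the last program assigns all elements fully. Let $y_S(t)$ be the largest value $y_S^j(t')$ passed by time $t$, and let $y_S(n):=1$. The vector $z(t)$ dominates every vector $z^j(t')$ passed so far, so \eqref{eq:kc} and \eqref{eq:release} hold. During the first $T_{j-1}$ steps of the $j$th solution we have $y_S\geq y_S^{j-1}(T_{j-1})$. Hence $\sum_S(C_S^{LP}+d_S)$ is at most the sum of the values of the programs.
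\end{proof}

Let $\gamma\geq Q\geq4$ be constants to be chosen later. We transform $z$ as follows. Let $\omega_e(t)$ be 1 if $z_e(t)\leq1/4$, be 0 if $z_e(t)\geq1/3$, and be linear in $z_e(t)$ in between. For $s\leq t$ put
$$R_t(s):=1+\sum_{e\in U}\omega_e(t)\,z_e(s).$$
We call $s$ \emph{mature} at time $t$ if
\begin{equation}\label{eq:mature}
R_t(s)-R_t(s')\leq(t-s')/6\qquad\text{for all }s'\leq t.
\end{equation}
With $\ln^+x:=\max\{0,\ln x\}$ and a parameter $\tau\geq0$, define
\begin{align*}
g_t(s)&:=Q+(\gamma-Q)\cdot\mathbf 1[s\text{ is mature at time }t]+2\ln^+\frac{\tau}{R_t(s)},\\
p_e(t)&:=\min\Bigl\{1,\int_0^tg_t(s)\,dz_e(s)\Bigr\}.
\end{align*}
We choose $\tau=\tau(t)$ such that
\begin{equation}\label{eq:tau}
\sum_{e\in U}p_e(t)=(1+\eu^\gamma)\cdot\tau(t).
\end{equation}

This is well defined. Elements with $z_e(t)>1/4$ have $p_e(t)=1$ for every $\tau$. All others have $\omega_e(t)=1$, so their total mass on an interval is at most the increase of $R_t$ on it. In particular, their mass on $\{s:R_t(s)<\tau\}$ is at most $\tau$. The left side of \eqref{eq:tau} is therefore 2-Lipschitz in $\tau$, and the solution is unique.

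The boost $g_t(s)$ is nonincreasing in $s$ and nondecreasing in $t$ and $\tau$. Hence $\tau(t)$ and $p_e(t)$ are nondecreasing. They are also Lipschitz continuous, with constants polynomial in $n$. Indeed, changing $t$ by $x$ changes $R_t(s)$ and $\min_{s'\leq t}\{R_t(s')+(t-s')/6\}$ by $O(x)$, so only mass $O(x)$ of the elements with $\omega_e=1$ becomes mature. Thus each $p_e$ is a continuous distribution function on $[0,n]$.

\medskip
\paragraph{\bf Algorithm:} Draw independent uniform values $\alpha_e\in[0,1]$, and let $t_e$ be the least $t$ with $p_e(t)\geq\alpha_e$. Output the elements by increasing $t_e$.

\medskip
Ties have probability zero. The points $t_e$ can be found by bisection, and we ignore the exponentially small error due to finite precision.

For the analysis, fix a set $S$ and write $K:=K(S)$ and $y:=y_S$. Let $t_S$ be the $K$th smallest $t_e$ with $e\in S$. Define
$$v(t):=z(U\setminus S,t),\qquad\bar v(t):=\min_{s\leq t}\bigl\{v(s)+(t-s)/6\bigr\}\leq v(t).$$
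Both functions are nondecreasing, with Lipschitz constants 1 and $1/6$. Further, let
$$w(t):=(Q+2)\,v(t)+(\gamma-Q)\,\bar v(t),\qquad\Phi(\tau,r):=\int_\tau^\infty\min\{1,r^2/x^2\}\,dx.$$
Then $\Phi(\tau,r)$ equals $2r-\tau$ for $\tau\leq r$ and $r^2/\tau$ otherwise. It is nonincreasing in $\tau$, and nondecreasing and 2-Lipschitz in $r$. We first bound the expected number of elements outside $S$ that are scheduled by time $t$.

\begin{lemma}\label{lem:load}
Let $M(t):=\sum_{e\notin S}p_e(t)-\tau(t)$ and $W(t):=w(t)-\Phi(\tau(t),v(t))$. For all $s,t\in[0,n]$,
\begin{equation}\label{eq:load}
M(t)\leq W(s)+\eu^\gamma\bigl(\tau(t)-\tau(s)\bigr)^+.
\end{equation}
\end{lemma}

\begin{proof}
We begin by proving $M(t)\leq W(t)$. Elements with $z_e(t)>1/4$ satisfy $p_e(t)\leq Qz_e(t)$. Let $U_0$ consist of the other elements outside $S$. The increments of $z(U_0,\cdot)$ are bounded by those of $v$ and by those of $R_t$. By \eqref{eq:mature}, every mature $s$ therefore has $z(U_0,s)\leq\bar v(t)$. Also $R_t(s)\geq z(U_0,s)$ for all $s$. Omitting the argument $t$, we get
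$$\sum_{e\notin S}p_e\leq Qv+(\gamma-Q)\bar v+\int_0^v2\ln^+(\tau/r)\,dr.$$
If $v\geq\tau$, the integral is $2\tau=\tau+2v-\Phi(\tau,v)$. If $v<\tau$, it is
$$2v+2v\ln(\tau/v)\leq2v+\tau-v^2/\tau=\tau+2v-\Phi(\tau,v),$$
because $2\ln x\leq x-1/x$ for $x\geq1$. Hence $M(t)\leq W(t)$.

The function $W$ is nondecreasing, which gives \eqref{eq:load} for $t\leq s$. For $t>s$, equation \eqref{eq:tau} gives $M(t)-M(s)\leq\eu^\gamma(\tau(t)-\tau(s))$.
\end{proof}

To bound the probability that $S$ is still uncovered, we use the following estimates.

\begin{lemma}\label{lem:bernoulli}
Let $X$ be a sum of independent Bernoulli variables with mean $\mu$, and let $k\geq1$ be an integer. If $\mu\geq k$, then $\Pr[X<k]\leq1/2$. If $\mu\geq kY+\xi$ with $Y\geq2$ and $\xi\geq0$, then
$$\Pr[X<k]\leq\exp\bigl(-Y-(k-1+\xi)/100\bigr).$$
\end{lemma}

\begin{proof}
The first claim is known; see \cite[Theorem 5]{BBFT}. For $\mu\geq k$, Hoeffding \cite{Hoeffding} shows that $\Pr[X<k]$ is largest when all trials have the same success probability. Adding trials of probability zero and passing to the limit gives
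$$\Pr[X<k]\leq\pi(\mu):=\sum_{i<k}\eu^{-\mu}\mu^i/i!.$$
For $\mu\geq2k$, comparison with a geometric series of ratio $(k-1)/(2k)$ yields
$$\pi(\mu)\leq\frac{2k}{k+1}\cdot\frac{\eu^{-\mu}\mu^{k-1}}{(k-1)!}=-\frac{2k}{k+1}\,\pi'(\mu).$$
Hence $\pi(kY+\xi)\leq\pi(2k)\exp(-(Y-2)-\xi/2)$. Let $\pi_k$ be the middle expression at $\mu=2k$. Then $\pi(2k)\leq\pi_k$, $\pi_1=\eu^{-2}$, and
\[
\frac{\pi_{k+1}}{\pi_k}=\frac2{\eu^2}\Bigl(1+\frac1k\Bigr)^k\frac{(k+1)^2}{k(k+2)}\leq\frac8{3\eu}<\eu^{-1/100}.\qedhere
\]
\end{proof}

Choose a constant $h\geq2$, depending only on $\gamma$, such that
\begin{equation}\label{eq:h}
\gamma+2\ln(1+x)\leq(x-1)/300\qquad\text{for all }x\geq h-1.
\end{equation}
For $s\in[0,n]$, let $s^+:=s$ if $Q=\gamma$, and otherwise let
$$s^+:=\min\bigl\{n,\ s+6\,(v(s)-\bar v(s)+h)\bigr\}.$$
For $t<n$ define
$$G_s(t):=\begin{cases}
1&\text{if }t<s,\\
\eu^{-Q}&\text{if }s\leq t<s^+,\\
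\eu^{-\gamma}\min\bigl\{1,(v(s)+h)^2/\tau(t)^2\bigr\}&\text{if }t\geq s^+.
\end{cases}$$
This is nonincreasing in $t$. It is nondecreasing in $s$, because $v(s)$ and $s^+$ are. Let $Z$ be a random variable with distribution function $y$, so that $\E[Z]=C_S^{LP}$.

\begin{lemma}\label{lem:tail}
If $t<n$ and $y(t)\geq1/Q$, then $\Pr[t_S>t]\leq\E[G_Z(t)]$.
\end{lemma}

\begin{proof}
As in \cite{BGK,SW}, we set aside the elements that are certain to be scheduled. Let $A:=\{e\in S:p_e(t)=1\}$. We may assume that $k:=K-|A|\geq1$. Then $t_S>t$ means $X<k$, where $X$ counts the $e\in S\setminus A$ with $t_e\leq t$. Put
$$Y:=\int_{[0,t]}g_t(s)\,dy(s)\geq Q\,y(t),\qquad\xi:=z(S\setminus A,t)-k\,y(t).$$
By \eqref{eq:kc}, $z(S\setminus A,s)\geq k\,y(s)$ for all $s$. Since $g_t-Q$ is nonnegative and nonincreasing, it follows that $\E[X]\geq kY+Q\xi\geq k$. If $y(t)\leq1/2$, Lemma~\ref{lem:bernoulli} gives
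$$\Pr[X<k]\leq1/2\leq\Pr[Z>t]\leq\E[G_Z(t)].$$

Now let $y(t)>1/2$, so that $Y\geq2$. We bound the contribution $x:=\sum_{e\in S}\omega_e(t)z_e(t)$ of $S$ to $R_t(t)$. Let $A':=\{e\in S:z_e(t)\geq1/3\}\subseteq A$ and $j:=|A\setminus A'|$. By \eqref{eq:kc},
$$(k+j)\,y(t)\leq z(S\setminus A',t)\leq k\,y(t)+\xi+j/3.$$
Thus $j\leq6\xi$ and $x\leq z(S\setminus A',t)\leq k+3\xi$. Lemma~\ref{lem:bernoulli} yields
\begin{equation}\label{eq:tail}
\Pr[X<k]\leq\exp\bigl(-Y-(x-1)^+/300\bigr).
\end{equation}

For $s'\leq s\leq t$ we have $R_t(s)\leq v(s)+1+x$ and
$$R_t(s)-R_t(s')\leq v(s)-v(s')+x\leq v(s)-\bar v(s)+(s-s')/6+x.$$
Suppose that $1+x\leq h$. If $t\geq s^+$, then $Q=\gamma$ or $s$ is mature at time $t$. Hence $g_t(s)\geq-\ln G_s(t)$ for all $s\leq t$. Suppose instead that $1+x>h$. Using $R_t(s)\leq(v(s)+h)(1+x)$ and \eqref{eq:h}, we get
$$g_t(s)\geq-\ln G_s(t)-\gamma-2\ln(1+x)\geq-\ln G_s(t)-(x-1)/300.$$
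In both cases \eqref{eq:tail} gives $\Pr[X<k]\leq\exp(\E[\ln G_Z(t)])$, and Jensen's inequality completes the proof.
\end{proof}

We can now bound the cover time. Let $\Lambda:=Q+2+(\gamma-Q)/6$, which is a Lipschitz constant for $w$. Let $\beta:=0$ if $Q=\gamma$, and $\beta:=6\Lambda\eu^{-Q}$ otherwise.

\begin{lemma}\label{lem:cost}
Suppose that $\beta\leq\gamma-Q$, and let $\Gamma:=\max\bigl\{\gamma+2,\ \frac Q{Q-1}(\Lambda+\frac56\beta)\bigr\}$. Then
$$\E[C_S]\leq(1+\eu^{-\gamma})\Bigl(K+\Gamma\cdot\bigl(C_S^{LP}+d_S-K\bigr)\Bigr)+O(1),$$
where the constant depends only on $\gamma$ and $Q$.
\end{lemma}

\begin{proof}
The points $t_e$ with $e\notin S$ are independent of $t_S$, so
$$\E[C_S]=K+\sum_{e\notin S}\E[p_e(t_S)].$$
For $e\in S$, let $t_S^e\geq t_S$ be the $K$th smallest point in $S\setminus\{e\}$, or $n$ if there is none. Then $\E[p_e(t_S)]\leq\E[p_e(t_S^e)]=\Pr[t_e\leq t_S^e]$. This is the probability that $e$ is among the first $K$ elements of $S$, and these probabilities sum to $K$. By \eqref{eq:tau}, we obtain $(1+\eu^\gamma)\,\E[\tau(t_S)]\leq\E[C_S]$. Therefore
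\begin{equation}\label{eq:reduce}
\frac{\E[C_S]}{1+\eu^{-\gamma}}\leq\E[C_S]-\E[\tau(t_S)]=K+\E[M(t_S)].
\end{equation}

Let $t_1$ be the first time with $y(t_1)\geq1/Q$, and let $Z':=\max\{Z,t_1\}$. Define a random time $T\leq n$ by $\Pr[T>t\mid Z'=s]=G_s(t)$ for $t<n$. By Lemma~\ref{lem:tail} and the monotonicity of $G_s$ in $s$, the time $T$ stochastically dominates $t_S$. Let $\bar M(t)$ be the infimum over $s$ of the right side of \eqref{eq:load}. This function is nondecreasing and at least $M$, so $\E[M(t_S)]\leq\E[\bar M(T)]$.

Condition on $Z'=s$ and put $\Phi_0:=\Phi(\tau(s^+),v(s))$. With probability at least $1-\eu^{-Q}$ we have $T=s$, and then $\bar M(T)\leq W(s)\leq w(s)-\Phi_0$. Otherwise we use
$$\bar M(T)\leq W(s^+)+\eu^\gamma\bigl(\tau(T)-\tau(s^+)\bigr)^+\qquad\text{and}\qquad W(s^+)\leq w(s^+)-\Phi_0.$$
Given $Z'=s$, the term $\eu^\gamma(\tau(T)-\tau(s^+))^+$ has expectation
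$$\eu^\gamma\int_{s^+}^nG_s(t)\,d\tau(t)\leq\Phi\bigl(\tau(s^+),v(s)+h\bigr)\leq\Phi_0+2h.$$
The terms $\Phi_0$ cancel, and we are left with
$$\E[\bar M(T)\mid Z'=s]\leq w(s)+\eu^{-Q}\Lambda\,(s^+-s)+2h\leq f(s)+(\beta+2)h,$$
where $f:=(Q+2+\beta)\,v+(\gamma-Q-\beta)\,\bar v$. Since $\beta\leq\gamma-Q$, we have $f\leq(\gamma+2)v$, and $f$ has Lipschitz constant $\Lambda+\frac56\beta$.

Finally, let $t_0:=\inf\{t:y(t)>0\}$, so that $Z\geq t_0$. By \eqref{eq:release} and continuity, $v(t_0)\leq t_0+d_S-K$. For every $t$ we have $\Pr[Z'>t]\leq\frac Q{Q-1}\Pr[Z>t]$, and hence $\E[Z'-t_0]\leq\frac Q{Q-1}(C_S^{LP}-t_0)$. It follows that
$$\E[f(Z')]\leq\Gamma\,(t_0+d_S-K)+\Gamma\,(C_S^{LP}-t_0).$$
Together with \eqref{eq:reduce}, this proves the lemma.
\end{proof}

It remains to choose $Q$ and to remove the additive constant. Recall $a(\gamma)$ and $b(\gamma)$ from \eqref{eq:curve}.

\begin{theorem}\label{thm:upper}
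Fix $\varepsilon>0$. For every fixed $\gamma\geq7.7$ there is an $\bigl(a(\gamma)+\varepsilon,\,b(\gamma)+\varepsilon\bigr)$-approximation. For every fixed $\gamma\geq4$ there is an $\bigl(a(\gamma)+\varepsilon,\,\frac\gamma{\gamma-1}b(\gamma)+\varepsilon\bigr)$-approximation.
\end{theorem}

\begin{proof}
For the first claim set $Q:=4$. Then $\Lambda=(\gamma+32)/6$ and $\beta=\eu^{-4}(\gamma+32)\leq\gamma-4$. For $\gamma\geq7.7$,
$$\tfrac43\bigl(\Lambda+\tfrac56\beta\bigr)=\tfrac29(1+5\eu^{-4})(\gamma+32)\leq0.243\,(\gamma+32)\leq\gamma+2,$$
so $\Gamma=\gamma+2$. For the second claim set $Q:=\gamma$, so that $\Gamma=\frac\gamma{\gamma-1}(\gamma+2)$. Write $a:=a(\gamma)$ and $b:=a\Gamma$. By Lemmas~\ref{lem:lp} and~\ref{lem:cost}, the expected cost is at most
\begin{equation}\label{eq:total}
aF+bV+7b\delta\cdot\OPT+c_0|\SetS|
\end{equation}
for a constant $c_0$.

Try all choices for the first $H:=\lceil c_0/\delta\rceil$ positions; if $n\leq H$, this solves the instance. For each choice, delete the covered sets, reduce the other requirements, and run the algorithm on what remains. Return the cheapest ordering found.

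Consider the choice that agrees with an optimal ordering. The first $H$ positions incur exactly the fixed and variable cost that they incur in that ordering, and $a,b\geq1$. Every remaining set has optimal cover time above $H$, so the last term of \eqref{eq:total} for the remaining instance is at most $\delta\cdot\OPT$. The expected cost is thus at most $aF+bV+(7b+1)\delta\,(F+V)$. We choose $\delta\leq\varepsilon/(7b+1)$.
\end{proof}

The two bounds meet, both for pairs $(a,b)$ and for the ordinary performance guarantee.

\begin{corollary}
Assume $\mathrm{NP}\neq\mathrm{RP}$.
\begin{enumerate}
\item Let $b\geq10$, and let $\gamma\geq0$ solve $b(\gamma)=b$. An $(a,b)$-approximation exists if $a>1+\eu^{-\gamma}$, and none exists if $a<1+\eu^{-\gamma}$.
\item Let $0<\rho\leq1$, and let $\gamma\geq0$ solve $\eu^\gamma-\gamma=1/\rho$. On instances with $V\leq\rho\cdot\OPT$, no randomized polynomial-time algorithm has a constant performance guarantee below
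$$1+\rho\,(\gamma+2+\eu^{-\gamma}).$$
If $\rho\leq1/2500$, every larger constant is achievable.
\end{enumerate}
\end{corollary}

\begin{proof}
The function $b(\gamma)$ is continuous and strictly increasing, and $b(7.7)<10$. So the first part follows from Theorem~\ref{thm:lower}, and from Theorem~\ref{thm:upper} applied with a slightly smaller $\gamma$.

In the second part, $\rho=1/(\lambda+1)$, and the stated value equals both $\rho c^2$ and $(1-\rho)a(\gamma)+\rho\,b(\gamma)$. The \textsc{Yes} instances of Lemma~\ref{lem:gap} satisfy $V\leq\rho\cdot\OPT$ and $\OPT\leq(1/\rho+\delta)B$. A guarantee below $\rho c^2$ would therefore separate them from the \textsc{No} instances. If $\rho\leq1/2500$, then $\gamma\geq7.7$, and Theorem~\ref{thm:upper} gives the matching algorithm.
\end{proof}

As $\rho\to0$, this threshold is $1+\rho\ln(1/\rho)+2\rho+o(\rho)$. For larger $\rho$ we can use $\gamma=4$ in Theorem~\ref{thm:upper}, which gives a $(1.02,\,8.15)$-approximation. Its ratio is below $3.88$ for $\rho=0.4$. For $\rho=0.1$ it is below $1.74$, against a lower bound of $1.46$.

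\end{document}
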